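# TWO SWEEPS: THE EXACT FINITE-ROUND ERROR OF WARM-STARTED PARALLEL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel sampler for a diffusion or flow policy refines a guess of the whole denoising trajectory in a few batched rounds. The main theorem of the BATON paper bounds the error of $R$ Picard rounds when the clean predictions are Lipschitz, with no restriction on the constants. We determine the smallest worst-case error that any $R$-round sampler can have under this hypothesis. In BATON's norm, it is given by a forward and a backward sweep over the nodes, and it is attained with one evaluation per node and round. The lower bound matches exactly for every schedule, all Lipschitz constants, and all initializer errors, even against samplers with exponentially wider batches and access to derivatives. The optimum can lie below both of BATON's bounds by an unbounded factor. Across replans, the error stays bounded without contraction, and our bound is again exact for long enough action horizons. In the Frobenius norm, the squared minimax error is the value of an explicit semidefinite program. Its dual yields a sampler that improves on Picard iteration even for contractive predictions.

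## 1 INTRODUCTION

Flow policies produce an action chunk through a chain of dependent network calls. Parallel samplers shorten the chain by evaluating all denoising nodes at once and iterating (Shih et al., 2023; Tang et al., 2024). BATON (Anonymous, 2027) initializes this iteration with the shifted trajectory of the previous replan and stops after two rounds.

With so few rounds, the constants in an error bound matter as much as its rate. Theorem 1 of BATON bounds the node errors by $M^R\rho$, where $\rho$ bounds the initializer error and $M$ is triangular. Its Proposition 3 obtains a smaller matrix $\tilde M$ for a second update, the clean-form round. Each bound concerns one iteration, and each can exceed the error of the initializer.

This leaves open how much $R$ rounds can achieve. A sampler could extrapolate, use Jacobians, test thousands of candidates per node, or remember earlier replans. Existing lower bounds for parallel diffusion sampling concern the growth of the round count with the dimension (Kou & Wang, 2026). They do not give the error left after a fixed number of rounds from a warm start. Appendix A reviews this literature and credits the techniques we borrow.

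In this paper, we compute that error. We prove that: 1) in BATON's norm, the minimax error is $\Phi^R(\rho)$ for an explicit piecewise-linear map $\Phi$; 2) iterating $\Phi$ gives the optimal error across replans, which is bounded for all Lipschitz constants; 3) in the Frobenius norm, the minimax error is given by a semidefinite program and can be strictly smaller.

The first result applies at the sizes that BATON uses. With ten steps, 32 action positions, and two rounds, our sampler makes ten evaluations per round. No deterministic sampler with 32,767 evaluations per round has a smaller worst-case error.

## 2 WARM-STARTED PARALLEL SAMPLING

### 2.1 THE SERIAL TRAJECTORY AND THE INITIALIZER

A chunk $x\in\mathbb R^{H\times d}$ has rows $x_h$, $0\le h<H$. Unless stated otherwise, we use BATON's *block norm* $\|x\|=\max_h\|x_h\|_2$. Fix a grid $1=\sigma_0>\dots>\sigma_N=0$ with $N\ge2$, and put $b_j=1-\sigma_{j+1}/\sigma_j$. Let the clean prediction $D_j$ at node $j$ be $\ell_j$-Lipschitz. From the noise $\epsilon$, the Euler sampler computes

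$$X_0=\epsilon,\qquad X_{j+1}=a_jX_j+f_j(X_j),\qquad 0\le j<N. \tag{1}$$

Here $a_j=1-b_j$, and $f_j=b_jD_j$ is $c_j$-Lipschitz with $c_j=b_j\ell_j$. Note that $a_{N-1}=0$ and that the other $a_j$ are positive.

A *profile* is a nonnegative vector $E=(E_0,\dots,E_N)$ with $E_0=0$. We compare profiles entrywise, and matrices act on entries $1,\dots,N$. A profile is *constant* if those entries are equal. We write $(\partial E)_j=E_{j+1}-a_jE_j$.

Fix an initializer $Z=(Z_0,\dots,Z_N)$ with $Z_0=\epsilon$, and a profile $\rho$. An *instance* is a family of $c_j$-Lipschitz maps $f_j$ whose trajectory (1) satisfies $\|X_k-Z_k\|\le\rho_k$ for all $k$. In BATON, $\rho_k$ can be taken to be the cache error plus the transport defect.

### 2.2 SAMPLERS AND THEIR MINIMAX ERROR

An *$(R,Q)$-sampler* is given $a,c,\rho$, and $Z$. In each of $R\ge1$ rounds, it submits at most $Q$ queries $(j,x)$, chosen using earlier answers, and receives the values $f_j(x)$. It then outputs a trajectory $\hat X$. Other computation is unrestricted. The minimax error at node $k$ is

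$$V_k=\inf_{\text{deterministic }(R,Q)\text{-samplers}}\ \ \sup_{\text{instances}}\ \|\hat X_k-X_k\|. \tag{2}$$

Our upper bounds use values only. Our lower bounds hold even if a query returns the germ of $f_j$ at $x$, which determines every derivative that exists there. They therefore cover parallel Newton methods as well as Anderson extrapolation.

### 2.3 RAW AND CLEAN-FORM ROUNDS

A raw round maps a guess $Y$ to $Y'_{j+1}=Y'_j-b_jY_j+f_j(Y_j)$. A clean-form round maps it to $Y'_{j+1}=a_jY'_j+f_j(Y_j)$. Both start from $Y'_0=\epsilon$. BATON bounds their errors after $R$ rounds by $M^R\rho$ and $\tilde M^R\rho$, where

$$M_{kj}=b_j(1+\ell_j),\qquad \tilde M_{kj}=c_j\prod_{j<i<k}a_i\qquad(1\le j<k\le N), \tag{3}$$

and all other entries vanish.

Both bounds are attained. Take $\epsilon=0$ and $Z_k=\rho_ku$ with $\|u\|=1$, and let $D_j(x)=-\ell_jx$ or $D_j(x)=\ell_jx$, respectively. A better guarantee thus requires a different update.

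### 2.4 TWO-SWEEP ROUNDS

Let the profile $E$ bound the errors of $Y$, and evaluate all $f_j(Y_j)$ in one batch. A node can now be kept, rebuilt from its predecessor, or rebuilt from its successor. We take the option with the smallest error bound.

The forward sweep starts from $(F_0,\tilde Y_0)=(0,\epsilon)$. For $k=0,\dots,N-1$, it sets

$$(F_{k+1},\tilde Y_{k+1})=\operatorname{best}\Big\{(E_{k+1},Y_{k+1}),\ \big(a_kF_k+c_kE_k,\ a_k\tilde Y_k+f_k(Y_k)\big)\Big\}. \tag{4}$$

The backward sweep starts from $(E'_N,Y'_N)=(F_N,\tilde Y_N)$. For $k=N-1,\dots,0$, it sets

$$(E'_k,Y'_k)=\operatorname{best}\Big\{(F_k,\tilde Y_k),\ \Big(\frac{E'_{k+1}+c_kE_k}{a_k},\ \frac{Y'_{k+1}-f_k(Y_k)}{a_k}\Big)\Big\}. \tag{5}$$

Here "best" selects the pair with the smaller first entry, and ties go to the first pair. The second pair in Eq. (5) is omitted when $a_k=0$.

We write $\Phi(E)=E'$. The *two-sweep sampler* applies this round $R$ times, starting from $(\rho,Z)$. Its choices can be computed offline and do not change when $\rho$ is rescaled. For a constant profile, it therefore needs the Lipschitz bounds but not the size of the initializer error.

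## 3 ANALYSIS

Theorems 1 and 3 hold for any recursion (1) with $a_j,c_j\ge0$. The other statements use the Euler coefficients above. Appendix B contains all proofs.

**One replan.** Our main result says that the two sweeps cannot be improved.

**Theorem 1 (Exact finite-round error).** *In any norm, the two-sweep sampler uses $N$ queries per round and has error at most $\Phi^R(\rho)_k$ at every node $k$. In the block norm, let $H>R$ and $p=\lfloor(H-1)/R\rfloor$. If $N\le Q\le d(2^p-1)$, then*

$$V_k=\Phi^R(\rho)_k\qquad\text{for every }k. \tag{6}$$

*For any $Q$, every randomized $(R,Q)$-sampler has worst-case expected error at least $(1-RQ2^{-p})\,\Phi^R(\rho)_k$.*

For $H=32$ and $R=2$ we have $p=15$, which gives the width quoted in Section 1. At $Q=10$, randomization can gain less than $0.1\%$.

Let $K$ count the successes among independent coins with success probabilities $b_1,\dots,b_{N-1}$.

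**Corollary 1 (Comparison with Picard rounds).** *For all parameters,*

$$\Phi^R(\rho)\le\min_{0\le m\le R}\tilde M^m\rho\le\tilde M^R\rho\le M^R\rho. \tag{7}$$

*If $\tilde M\rho\le\rho$, then $\Phi^R(\rho)=\tilde M^R\rho$. This holds when $\rho$ is constant and all $\ell_j\le1$. If $\rho_k=\bar\rho$ for $k\ge1$ and $\ell_j=\ell\le1$, then*

$$\Phi^R(\rho)_N=\bar\rho\,\ell^R\Pr(K\ge R). \tag{8}$$

For two rounds, Eq. (8) reads $\bar\rho\,\ell^2(1-\sigma_{N-1}/\sigma_1)$. In this regime, Theorem 1 shows that BATON's clean-form variant is optimal among all samplers. Outside it, the gap can be unbounded (Section 4).

**Across replans.** Let $X_r$ now denote the serial trajectory of replan $r$, with noise $\epsilon_r$ and nodes $X_{r,k}$. The maps may change between replans, but the constants $\ell_j$ are common. BATON's transport with stride $s$ and correction $C_r$ is

$$(\mathcal T_rY)_k=\mathsf R_sY_k+\sigma_k(\epsilon_r-\mathsf R_sY_0)+(1-\sigma_k)C_r,\qquad(\mathsf R_sx)_h=x_{\min\{h+s,H-1\}}.$$

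Assume that a profile $\eta$ bounds the defects: $\|(\mathcal T_rX_{r-1}-X_r)_k\|\le\eta_k$. An online sampler knows $\eta$, the trajectory of replan zero, and all noises and corrections. At each later replan it has $R$ rounds of $Q$ queries to the current maps, and it may remember everything. Define

$$\Lambda_0=0,\qquad\Lambda_r=\Phi^R(\Lambda_{r-1}+\eta). \tag{9}$$

**Theorem 2 (Exact error across replans).** *At replan $r$, run the two-sweep sampler from the transported cache with profile $\Lambda_{r-1}+\eta$, and cache its output. Its errors are bounded by $\Lambda_r$, and for all Lipschitz constants,*

$$\Lambda_r\le\sum_{i=1}^{\min\{r,\lfloor(N-1)/R\rfloor\}}\tilde M^{iR}\eta, \tag{10}$$

*with equality if $\tilde M\eta\le\eta$. Conversely, let $p,T\ge1$ be integers with $Q\le d(2^p-1)$ and $H\ge T\max\{s,Rp\}+2$. Every deterministic online sampler has worst-case error at least $\Lambda_{T,k}$ at node $k$ of replan $T$.*

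BATON's long-run bounds require $\|M^R\|_\infty<1$ for raw rounds and $\max_j\ell_j<1$ for clean-form rounds. Eq. (10) needs neither condition.

**The Frobenius norm.** Suppose that Lipschitz constants and errors are instead measured in the Frobenius norm on $\mathbb R^n$, $n=Hd$. A sampler can then exploit the angles between errors at different nodes. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put $e_0=0$ and $\nu_j=e_{j+1}-a_je_j$. Over symmetric $N\times N$ matrices, define

$$\begin{aligned}v_k=\max\ &(G_R)_{kk}\\ \text{subject to }\ &G_0\succeq G_1\succeq\dots\succeq G_R\succeq0,\\ &(G_0)_{jj}\le\rho_j^2&&(1\le j\le N),\\ &\nu_j^\top G_{m+1}\nu_j\le c_j^2\,e_j^\top G_me_j&&(0\le m<R,\ 0\le j<N).\end{aligned} \tag{11}$$

One may read $G_m$ as the Gram matrix of the part of the trajectory still hidden after $m$ rounds. The matching sampler uses *least-squares rounds*, starting from $Z^{(0)}=Z$:

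$$Z^{(m+1)}\in\arg\min_{Y:\,Y_0=\epsilon}\ \|Y-Z^{(m)}\|_{A_m}^2+\sum_{j=0}^{N-1}\lambda_{mj}\big\|Y_{j+1}-a_jY_j-f_j(Z^{(m)}_j)\big\|_F^2. \tag{12}$$

Here $\|U\|_A^2=\sum_{i,j\ge1}A_{ij}\langle U_i,U_j\rangle$. The weights $\lambda_{mj}\ge0$ and the tridiagonal matrices $A_m\succeq0$ are fixed in advance. A round costs one batch and one tridiagonal solve.

**Theorem 3 (Exact error in the Frobenius norm).** *For every $k$ and $\delta>0$, there are weights, independent of $n$, for which $R$ least-squares rounds have error at most $\sqrt{v_k}+\delta$ at node $k$. If $Q\ge N$ and $n\ge RQ+(R+1)N$, then*

$$V_k=\sqrt{v_k}. \tag{13}$$

*As $n\to\infty$ with $\log Q=o(n)$ and the other parameters fixed, every randomized sampler has worst-case expected error at least $\sqrt{v_k}-o(1)$.*

**Proposition 1 (The two norms differ).** *For all parameters, $\Phi^R(\rho)_k/\sqrt{R+1}\le\sqrt{v_k}\le\Phi^R(\rho)_k$. If $\rho$ is constant and nonzero, all $\ell_j\in(0,1]$, and $3\le R\le N-2$, then $\sqrt{v_N}<(\tilde M^R\rho)_N$.*

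Thus clean-form rounds are strictly suboptimal in the Frobenius norm at parameters where they are optimal in the block norm.

**Unknown Lipschitz constants.** We return to the block norm. A *projected round* is a clean-form round in which each new row is projected onto the Euclidean ball of radius $\bar\rho$ around the corresponding row of $Z$, before the next node is formed.

**Proposition 2 (Price of unknown constants).** *Let $\rho_k=\bar\rho>0$ for $k\ge1$. Projected rounds do not use the $\ell_j$, and their errors are at most $2\Phi^R(\rho)$. If $R<N$ and $Q,H,d$ satisfy the conditions for Eq. (6), no deterministic sampler that is not told the $\ell_j$ achieves a factor below $2$ for all of them.*

## 4 COMPARISON

Table 1 evaluates Eqs. (3) to (5). Each entry is an exact worst case, so the differences reflect the samplers themselves and not slack in their analyses.

Table 1: **Worst-case error of the final chunk after two rounds.** The grid is $\sigma_k=1-k/10$, the initializer error is at most $1$, and the norm is the block norm.

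| Lipschitz constants | Raw (BATON Thm. 1) | Clean-form (BATON Prop. 3) | Two-sweep (minimax) |
|---|---|---|---|
| all $0.1$ | 3.91 | 0.0089 | 0.0089 |
| all $0.5$ | 7.27 | 0.222 | 0.222 |
| all $2$ | 29.1 | 3.56 | 1 |
| $\ell_2=100$, others $0.1$ | 41.1 | 0.187 | 0.0229 |
| $\ell_2=1000$, others $0.1$ | 376 | 1.79 | 0.0229 |

The third row shows that two rounds may be unable to guarantee any progress. The last two rows model one very sensitive early step. As $\ell_2\to\infty$, both Picard errors diverge, while the optimum stays at $0.16/7$.

Across replans on the same grid, take $R=2$, all $\ell_j=1$, and constant defect $\bar\eta$. Neither of BATON's long-run bounds applies. Eq. (10) bounds the final error at every replan by $\bar\eta\,\mathbb E\lfloor K/2\rfloor<1.17\,\bar\eta$.

## 5 DISCUSSION AND CONCLUSION

Within the stated range of widths, Theorem 1 gives the best finite-round guarantee that BATON's hypothesis allows. Extrapolation, derivatives, and larger batches cannot lower it. Theorems 2 and 3 answer the same question across replans and in the Frobenius norm.

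These are worst-case statements in exact arithmetic. Our hard instances are Lipschitz maps, and we do not claim that they are Bayes-optimal denoisers. Some limit on the width is necessary, because one round on sufficiently fine nets approximates the whole trajectory. We have not shown that our limit is the largest possible. The lower bound across replans needs a horizon that grows with their number. Finally, we report no robot experiments, and a smaller sampling error need not raise task success.

## A RELATED WORK

**Parallel sampling.** The closest work is BATON, from which we take the model, the norm, the transport, and the clean-form round. It builds on ParaDiGMS and ParaTAA (Shih et al., 2023; Tang et al., 2024). Liu et al. (2026) use calibrated sensitivities to control final-action deviation in a sliding-window Picard sampler with a variable number of rounds. Gonzalez et al. (2026) unify Picard, Jacobi, and Newton updates, and Lu et al. (2026) relate the conditioning of parallel-in-time solves to stability. These works study particular families of updates, whereas Eq. (2) ranges over all samplers.

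**Lower bounds.** Revealing one hidden block per round is a classical device (Karp et al., 1988; Nemirovski, 1994; Balkanski & Singer, 2018). Kou & Wang (2026) use gates on prefixes of blocks to prove an $\tilde\Omega(n^{1/3})$ round bound for sampling in dimension $n$ with approximate scores. Lemma 2 follows this pattern. The new ingredient is the choice of amplitudes $\Phi^m(\rho)$, which makes the bound exact. Madden et al. (2020) bound tracking errors in online optimization.

**Optimal iterations.** Park & Ryu (2022), Bravo et al. (2026), and Jang & Ryu (2026) study optimal methods and lower bounds for fixed points of a single map, without the triangular structure of Eq. (1). Expressing a worst case as a semidefinite program, and reading a method from its dual, comes from performance estimation (Drori & Teboulle, 2014; Drori & Taylor, 2020). Eq. (12) resembles set-membership estimation (Bertsekas & Rhodes, 1971). Lemma 3 is a finite case of the interpolation theorem of Lance (1969), which we prove for completeness.

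## B THEORY AND PROOFS

### B.1 THE TWO SWEEPS

**Lemma 1.** *$\Phi(E)$ is the entrywise largest profile $x$ such that*

$$x\le E,\qquad|(\partial x)_j|\le c_jE_j\quad(0\le j<N). \tag{14}$$

*The map $\Phi$ is monotone, continuous, and positively homogeneous. If $E$ bounds the errors of $Y$, then $\Phi(E)$ bounds those of $Y'$.*

*Proof.* We have $0\le E'\le F\le E$, and Eq. (5) gives $(\partial E')_k\ge-c_kE_k$. If Eq. (5) selects its second pair, this is an equality. Otherwise $E'_k=F_k$, and $E'_{k+1}\le F_{k+1}\le a_kE'_k+c_kE_k$. So $E'$ satisfies Eq. (14).

Any solution $x$ of Eq. (14) satisfies $x\le F$ by forward induction, and then $x\le E'$ by backward induction. The solution set grows with $E$, which gives monotonicity. Continuity and homogeneity follow from the formulas.

For the last claim, $\|f_k(Y_k)-f_k(X_k)\|\le c_kE_k$. Compare Eq. (4) with $X_{k+1}=a_kX_k+f_k(X_k)$, and Eq. (5) with $X_k=(X_{k+1}-f_k(X_k))/a_k$. By induction along each sweep, the first entry of every pair bounds the error of its second entry. □

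*Proof of Corollary 1.* The profile $y=\tilde ME$ solves $y_0=0$ and $(\partial y)_j=c_jE_j$. Eq. (4) therefore gives $\Phi(E)\le\min\{E,\tilde ME\}$. Together with $0\le\tilde M\le M$, this proves Eq. (7).

If $\tilde ME\le E$, then $\tilde ME$ satisfies Eq. (14), so $\Phi(E)=\tilde ME$. Since $\tilde M\ge0$, the hypothesis passes from $E$ to $\tilde ME$, and we can iterate.

Let $W$ be $\tilde M$ with all $\ell_j=1$. Then $W_{kj}$ is the probability that $j$ is the last success among coins $1,\dots,k-1$. By induction, $(W^R\mathbf 1)_k$ is the probability of at least $R$ successes among those coins. This gives Eq. (8), and also $\tilde M\mathbf 1\le W\mathbf 1\le\mathbf 1$ when all $\ell_j\le1$. □

### B.2 ONE REPLAN

Fix $\theta\in(0,1)$, a profile $\rho$, and a trajectory $Z$. Put $E^{(m)}=\theta^m\Phi^m(\rho)$. Lemma 1 gives

$$E^{(m+1)}\le E^{(m)},\qquad|(\partial E^{(m+1)})_j|\le\theta c_jE^{(m)}_j. \tag{15}$$

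Let $I_0,\dots,I_R$ be disjoint nonempty sets of positions, with $|I_m|=p$ for $m<R$. A *direction* $u_m$ is a chunk whose rows are unit vectors on $I_m$ and zero elsewhere.

**Lemma 2 (Hidden directions).** *To each choice of directions one can assign $c_j$-Lipschitz maps whose serial trajectory is*

$$X_k=Z_k+\sum_{m=0}^RE^{(m)}_ku_m, \tag{16}$$

*so that the following holds for every deterministic strategy with $R$ rounds of $Q$ germ queries.*

*(i) If $Q\le d(2^p-1)$, some choice of $u_0,\dots,u_{R-1}$ makes all answers the same for every $u_R$.*

*(ii) If the nonzero rows of $u_0,\dots,u_{R-1}$ are a fixed unit vector times independent uniform signs, the same conclusion holds with probability at least $1-RQ2^{-p}$.*

*Proof.* **The maps.** For $0\le m<R$, define

$$g_{j,m}(x)=\Big[\min_{i\le m}\ \min_{h\in I_i}\big\langle(x-Z_j)_h,(u_i)_h\big\rangle-(1-\theta)E_j^{(m)}\Big]_+.$$

Let $\gamma_{j,m}=(\partial E^{(m+1)})_j/(\theta E^{(m)}_j)$. If the denominator vanishes, so does the numerator by Eq. (15), and we set $\gamma_{j,m}=0$. In all cases $|\gamma_{j,m}|\le c_j$. Set

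$$f_j(x)=Z_{j+1}-a_jZ_j+(\partial E^{(0)})_j\,u_0+\sum_{i=0}^{R-1}\gamma_{j,i}\,g_{j,i}(x)\,u_{i+1}. \tag{17}$$

Each gate $g_{j,i}$ is 1-Lipschitz in the block norm, and the directions have disjoint supports. Hence $f_j$ is $c_j$-Lipschitz.

For $X$ in Eq. (16), the minimum in $g_{j,m}(X_j)$ equals $E_j^{(m)}$ by Eq. (15), so $g_{j,m}(X_j)=\theta E^{(m)}_j$. Substitution gives $a_jX_j+f_j(X_j)=X_{j+1}$. Also $X_0=Z_0$.

**The answers.** Let $f_j^{[m]}$ keep only the terms $i<m$ of the sum in Eq. (17). It depends only on $u_0,\dots,u_m$. Say that $u_m$ *blocks* a query $(j,x)$ if $\langle(x-Z_j)_h,(u_m)_h\rangle\le0$ for some $h\in I_m$. In that case, for each $i\ge m$, either $\gamma_{j,i}=0$ or the argument of $[\cdot]_+$ in $g_{j,i}(x)$ is strictly negative. Thus $f_j=f_j^{[m]}$ near $x$.

Consider the simulated run in which round $m+1$ is answered by $f^{[m]}$. Its queries in that round depend only on $u_0,\dots,u_{m-1}$, and the run never involves $u_R$. Suppose that, for every $m<R$, $u_m$ blocks all queries of round $m+1$. By induction on the rounds, the true run then equals the simulated run for every $u_R$.

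**Blocking.** With random signs, a given query of round $m+1$ escapes $u_m$ with probability at most $2^{-p}$. A union bound proves (ii).

For (i), put $q_t=d(2^t-1)$, so that $q_t=2q_{t-1}+d$ and $q_0=0$. We choose the rows of $u_m$ one at a time. Suppose that $t$ positions remain and at most $q_t$ queries are unblocked. At the next position $h$, choose a unit vector orthogonal to $(x-Z_j)_h$ for $d-1$ of these queries, or for all of them if there are fewer. At most $2q_{t-1}+1$ queries remain. For one of the two signs of the vector, at most $q_{t-1}$ of them have positive inner product. After $p$ positions, every query is blocked. □

*Proof of Theorem 1.* The upper bound follows from Lemma 1. Since $Rp+1\le H$, the sets $I_m$ exist. Eq. (16) gives $\|X_k-Z_k\|=\max_mE_k^{(m)}=\rho_k$, so the maps of Lemma 2 form an instance.

By part (i), a deterministic sampler returns the same output for $u_R$ and $-u_R$. The two true nodes are $2E_k^{(R)}$ apart, so the two errors average at least $\theta^R\Phi^R(\rho)_k$.

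For a randomized sampler, fix its seed, apply part (ii), and give $u_R$ a uniform sign. Averaging over the seed shows that one of these finitely many instances has expected error at least $(1-RQ2^{-p})\theta^R\Phi^R(\rho)_k$. In both cases, let $\theta\uparrow1$. □

### B.3 ACROSS REPLANS

*Proof of Theorem 2.* **Upper bound.** If $U_0=U'_0$, then

$$(\mathcal T_rU-\mathcal T_rU')_k=\mathsf R_s(U_k-U'_k), \tag{18}$$

and $\mathsf R_s$ does not increase the block norm. Hence, if $\Lambda_{r-1}$ bounds the cache errors, $\Lambda_{r-1}+\eta$ bounds the initializer errors. Lemma 1 then gives the bound $\Lambda_r$.

Eq. (7) yields $\Lambda_r\le\sum_{i=1}^r\tilde M^{iR}\eta$, and $\tilde M^N=0$ gives Eq. (10). If $\tilde M\eta\le\eta$, each profile $y=\sum_{i=0}^{r-1}\tilde M^{iR}\eta$ satisfies $\tilde My\le y$. Equality follows by induction from Corollary 1.

**Hard trajectories.** Fix $\theta\in(0,1)$, and let $\Lambda^\theta_r$ solve Eq. (9) with $\theta\Phi$ in place of $\Phi$. Monotonicity gives $\Lambda^\theta_{r-1}\le\Lambda^\theta_r$. The profiles $E^{(r,m)}=\theta^m\Phi^m(\Lambda^\theta_{r-1}+\eta)$ therefore satisfy

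$$\Lambda^\theta_{r-1}\le\Lambda^\theta_r=E^{(r,R)}\le E^{(r,m)}\le\Lambda^\theta_{r-1}+\eta\qquad(0\le m\le R). \tag{19}$$

Give position $h$ of replan $r\ge1$ the label $h+(r-1)s$, and put $L=\max\{s,Rp\}$. For $1\le r\le T$, split the $Rp$ labels starting at $(r-1)L$ into groups $I_{r,0},\dots,I_{r,R-1}$ of size $p$. Let $I_{r,R}$ consist of the label $TL$ and all such groups of later replans. The labels in these $R+1$ sets lie in $[(r-1)s,H-2]$, so all are present at replan $r$.

Each label $t$ used above carries a unit vector $w_t\in\mathbb R^d$ and an amplitude profile, initially zero. At replan $r$, the amplitude is set to $E^{(r,m)}$ if $t\in I_{r,m}$, and is otherwise unchanged. Let $B_0$ be the known trajectory of replan zero, and put $B_r=\mathcal T_rB_{r-1}$. Define $X_r-B_r$ to be the amplitude times $w_t$ at each used label that is present, and zero elsewhere.

The last row of $X_r-B_r$ is always zero, so the shift preserves labels and fills the tail with zeros. By Eq. (18), the defect at each label is its change of amplitude. Every label in $I_{r,m}$ had amplitude $\Lambda^\theta_{r-1}$ before replan $r$. By Eq. (19), its change lies between $0$ and $\eta$. The sequence is therefore admissible for all choices of the $w_t$.

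**Hiding.** At replan $r$, use the maps of Lemma 2 with profile $\Lambda^\theta_{r-1}+\eta$ and groups $I_{r,m}$. For $Z$, take $B_r$ plus the rows of the labels fixed at earlier replans. Inductively, the sampler's past answers do not depend on any vector that is not yet fixed. Lemma 2(i) fixes the vectors on $I_{r,0},\dots,I_{r,R-1}$ so that the new answers do not depend on those on $I_{r,R}$. This continues the induction.

After replan $T$, the output is the same for $w_{TL}$ and $-w_{TL}$. One of the two errors at node $k$ is thus at least $\Lambda^\theta_{T,k}$. Let $\theta\uparrow1$ and use the continuity of $\Phi$. □

### B.4 LEAST-SQUARES ROUNDS

*Proof of Theorem 3, upper bound.* Call a sequence $G_0\succeq\dots\succeq G_R\succeq0$ a *chain*. The chains form a convex cone. Add $\tau>0$ to the right side of each scalar constraint in Eq. (11), and call the optimum $v(\tau)$. The feasible sets are compact and decrease to the original one, so $v(\tau)\downarrow v_k$ as $\tau\downarrow0$.

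We use the multiplier theorem in the following form (Luenberger, 1969, Section 8.3). If a concave function has a finite supremum over a convex set under finitely many convex inequalities, and some point of the set satisfies them strictly, then for some nonnegative multipliers the Lagrangian has the same supremum over the whole set.

The zero chain satisfies the relaxed inequalities strictly. Let $\mu_j$ and $\lambda_{mj}$ be the multipliers of the two families of constraints, and put

$$\Sigma_m=\sum_j\lambda_{mj}c_j^2e_je_j^\top,\qquad\Omega_m=\sum_j\lambda_{mj}\nu_j\nu_j^\top.$$

After dropping the nonnegative multiples of $\tau$ from the Lagrangian, every chain satisfies

$$(G_R)_{kk}-\sum_j\mu_j(G_0)_{jj}+\sum_{m<R}\operatorname{tr}\big(\Sigma_mG_m-\Omega_mG_{m+1}\big)\le v(\tau)-\sum_j\mu_j\rho_j^2.$$

The zero chain shows that $\sum_j\mu_j\rho_j^2\le v(\tau)$. Scaling a chain shows that the left side is never positive.

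Define the tridiagonal matrices $P_0=\operatorname{diag}(\mu)$, $A_m=P_m-\Sigma_m$, and $P_{m+1}=A_m+\Omega_m$. Test the chain $G_0=\dots=G_m=zz^\top$ whose later terms are zero. For $m<R$ this gives $A_m\succeq0$, and for $m=R$ it gives $P_R\succeq e_ke_k^\top$.

The objective $J$ in Eq. (12) is now a nonnegative quadratic with quadratic part $\|\cdot\|^2_{P_{m+1}}$. It attains its minimum, and $J(X)=J(Z^{(m+1)})+\|X-Z^{(m+1)}\|_{P_{m+1}}^2$. By Eq. (1) and the Lipschitz bounds,

$$\|X-Z^{(m+1)}\|^2_{P_{m+1}}\le J(X)\le\|X-Z^{(m)}\|^2_{A_m}+\|X-Z^{(m)}\|^2_{\Sigma_m}=\|X-Z^{(m)}\|^2_{P_m}.$$

Chaining these inequalities gives $\|X_k-Z_k^{(R)}\|_F^2\le\|X-Z\|^2_{P_0}\le\sum_j\mu_j\rho_j^2\le v(\tau)$. Take $\tau$ small. □

### B.5 THE FROBENIUS LOWER BOUND

**Lemma 3 (Triangular interpolation; Lance, 1969).** *Let $\xi_0,\dots,\xi_R$ and $\zeta_0,\dots,\zeta_{R-1}$ be nonnegative, with $\sum_{i\ge m}\zeta_i^2\le\sum_{i\ge m}\xi_i^2$ for all $m$. Some matrix $\Gamma$ of operator norm at most one satisfies $\Gamma\xi=\zeta$ and $\Gamma_{mi}=0$ for $i<m$.*

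*Proof.* Let $\phi_i\in L^2[0,\infty)$ be the indicator of $[\sum_{t>i}\xi_t^2,\sum_{t\ge i}\xi_t^2)$ divided by $\xi_i$, or zero if $\xi_i=0$. Define $\psi_m$ from $\zeta$ in the same way, and put $\Gamma_{mi}=\langle\psi_m,\phi_i\rangle$. The nonzero members of each family are orthonormal, so $\Gamma$ has norm at most one.

By hypothesis, $\psi_m$ is supported in $[0,\sum_{i\ge m}\xi_i^2)$. On this interval, $\phi_i=0$ for $i<m$, and $\sum_i\xi_i\phi_i=1$. Hence $\Gamma$ is triangular and $(\Gamma\xi)_m=\int\psi_m=\zeta_m$. □

*Proof of Theorem 3, lower bounds.* **The trajectory.** We may assume $v_k>0$. Take an optimal chain and multiply $G_m$ by $\theta^{2m}$, where $\theta\in(0,1)$. The result is a chain with

$$\nu_j^\top G_{m+1}\nu_j\le\theta^2c_j^2\,e_j^\top G_me_j,\qquad(G_R)_{kk}=\theta^{2R}v_k. \tag{20}$$

Put $G_{R+1}=0$ and $S_m=(G_m-G_{m+1})^{1/2}$. Let $U_0,\dots,U_R:\mathbb R^N\to\mathbb R^n$ be linear isometries with mutually orthogonal ranges. Define

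$$x_{j,m}=U_mS_me_j,\qquad y_{j,m}=U_mS_m\nu_j,\qquad X_j=Z_j+\sum_{m=0}^Rx_{j,m}.$$

Then $\|X_j-Z_j\|_F^2=e_j^\top G_0e_j\le\rho_j^2$.

**The maps.** Fix $j<N$. Put $\xi_{j,i}=\|S_ie_j\|_2$ and $\zeta_{j,m}=\|S_{m+1}\nu_j\|_2/(\theta c_j)$. If $c_j=0$, then $S_{m+1}\nu_j=0$ by Eq. (20), and we set $\zeta_{j,m}=0$. The tail sums of squares telescope, so Eq. (20) gives the hypothesis of Lemma 3. Let $\Gamma^j$ be the resulting matrix, which does not depend on the isometries.

Let a hat denote normalization, with $\hat0=0$, and let $\Pi_j$ project onto the ball of radius $\rho_j$ about the origin. Set

$$g_{j,i}(x)=\big[\langle\Pi_j(x-Z_j),\hat x_{j,i}\rangle-(1-\theta)\xi_{j,i}\big]_+,$$

$$f_j(x)=Z_{j+1}-a_jZ_j+y_{j,0}+c_j\sum_{t=0}^{R-1}\sum_{i=t}^R\Gamma^j_{ti}\,g_{j,i}(x)\,\hat y_{j,t+1}. \tag{21}$$

For fixed $j$, the nonzero $\hat x_{j,i}$ are orthonormal, and so are the nonzero $\hat y_{j,t+1}$. The vector of gates is thus 1-Lipschitz, and $f_j$ is $c_j$-Lipschitz. At $X_j$ the gates equal $\theta\xi_{j,i}$, so

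$$f_j(X_j)=Z_{j+1}-a_jZ_j+\sum_{m=0}^Ry_{j,m}=X_{j+1}-a_jX_j.$$

These maps form an instance with trajectory $X$.

**The answers.** Let $f_j^{[m]}$ keep only the terms $i<m$ of the sum in Eq. (21). Since $t\le i$, it depends only on $U_0,\dots,U_m$. Simulate a run in which round $m+1$ is answered by $f^{[m]}$. The queries of that round depend only on $U_0,\dots,U_{m-1}$. Suppose that, for every $m<R$, each such query $(j,x)$ satisfies

$$|\langle\Pi_j(x-Z_j),\hat x_{j,i}\rangle|<(1-\theta)\xi_{j,i}\qquad\text{for all }i\ge m\text{ with }\xi_{j,i}>0. \tag{22}$$

Gates with $\xi_{j,i}=0$ vanish identically. Hence $f_j=f_j^{[m]}$ near each query, and the true run equals the simulated run.

Replacing $U_R$ by $-U_R$ changes neither the simulated run nor Eq. (22). It moves $X_k$ by $2\|x_{k,R}\|_F=2\theta^R\sqrt{v_k}$. So the two errors average at least $\theta^R\sqrt{v_k}$.

**Deterministic samplers.** Choose $U_0,\dots,U_R$ in order. Make the range of $U_i$ orthogonal to all earlier ranges and to $x-Z_j$ for every simulated query in rounds up to $\min\{i+1,R\}$. Those queries are already determined, and $n\ge RQ+(R+1)N$ leaves enough room. Since $\Pi_j$ only rescales its argument, Eq. (22) holds. Let $\theta\uparrow1$.

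**Randomized samplers.** Draw the isometries as a uniformly random orthonormal frame. Given the seed and $U_0,\dots,U_{i-1}$, each nonzero $\hat x_{j,i}$ is uniform on the unit sphere of a subspace of dimension $n'\ge n-RN$. For such a vector $u$ and any fixed $w$, the spherical cap bound gives $\Pr(|\langle w,u\rangle|\ge\kappa)\le2e^{-n'\kappa^2/2}$ whenever $\|w\|_2\le1$ (Ball, 1997, Lemma 2.2).

Choose $\kappa\in(0,1)$ with $\kappa\rho_j\le(1-\theta)\xi_{j,i}$ for all $\xi_{j,i}>0$. It does not depend on $n$ or $Q$. Then Eq. (22) fails somewhere with probability at most $2R(R+1)Qe^{-(n-RN)\kappa^2/2}=o(1)$. The law of the frame is invariant under $U_R\mapsto-U_R$, so the expected error is at least $(1-o(1))\theta^R\sqrt{v_k}$. This holds for every $\theta<1$. □

*Proof of Proposition 1.* Put $E^{(m)}=\Phi^m(\rho)$. By Eq. (14), the matrices $G_m=\frac1{R+1}\sum_{i=m}^RE^{(i)}E^{(i)\top}$ are feasible for Eq. (11). This gives the lower bound.

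For any feasible chain, put $z^{(m)}_j=\|G_m^{1/2}e_j\|_2$. Then $z^{(0)}\le\rho$, $z^{(m+1)}\le z^{(m)}$, and

$$|(\partial z^{(m+1)})_j|\le\|G_{m+1}^{1/2}\nu_j\|_2\le c_jz_j^{(m)}.$$

Lemma 1 yields $z^{(m)}\le E^{(m)}$, which gives the upper bound.

Under the extra hypotheses, $E^{(m)}=\tilde M^m\rho$, whose entry $j$ is positive exactly when $j>m$. For $m\ge1$,

$$z^{(m)}_{j+1}\le a_jz_j^{(m)}+\|G_m^{1/2}\nu_j\|_2\le a_jz_j^{(m)}+c_jz_j^{(m-1)}\le a_jE_j^{(m)}+c_jE_j^{(m-1)}=E^{(m)}_{j+1}. \tag{23}$$

Call $(m,j)$ *tight* if $z_j^{(m)}=E_j^{(m)}$. If $(m,j+1)$ is tight, then so is $(m-1,j)$, and so is $(m,j)$ when $j\le N-2$, since then $a_j>0$.

Suppose that $(R,N)$ is tight for an optimal chain. Then $(R-1,j)$ is tight for all $j\le N-1$, and $(R-2,j)$ is tight for all $j\le N-2$. In particular, Eq. (23) is an equality for $m=R-2\ge1$ and $j=R-1$. Since $a_{R-1}z^{(R-2)}_{R-1}>0$, equality in the triangle inequality gives $G_{R-2}^{1/2}e_R=\beta\,G_{R-2}^{1/2}e_{R-1}$ for some $\beta$.

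Hence $e_R-\beta e_{R-1}\in\ker G_{R-2}\subseteq\ker G_{R-1}$. Also $e_{R-1}\in\ker G_{R-1}$, because $E^{(R-1)}_{R-1}=0$. It follows that $z_R^{(R-1)}=0<E_R^{(R-1)}$, which contradicts the tightness of $(R-1,R)$. □

### B.6 UNKNOWN LIPSCHITZ CONSTANTS

*Proof of Proposition 2.* Define profiles $y^{(0)}=\rho$ and

$$y^{(m+1)}_{k+1}=\min\{\bar\rho,\ a_ky^{(m+1)}_k+c_ky_k^{(m)}\}.$$

Each true row lies in its ball. Projection therefore does not increase the error of a row, and leaves it at most $2\bar\rho$. By induction, the errors after $m$ rounds are at most $2y^{(m)}$.

The recursion is monotone and $y^{(1)}\le y^{(0)}$, so $y^{(m+1)}\le y^{(m)}$. Since $a_k\le1$, we also have $0\le(\partial y^{(m+1)})_k\le c_ky^{(m)}_k$. Lemma 1 gives $y^{(m+1)}\le\Phi(y^{(m)})$, and hence $y^{(R)}\le\Phi^R(\rho)$.

For the converse, take the construction of Lemma 2 with all $\ell_j=1$, and write $g=g_{N-1,R-1}$. Since $R<N$, we have $g(X_{N-1})=\theta E^{(R-1)}_{N-1}>0$. Fix a chunk $u$ of norm one, and replace the last map by

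$$f_{N-1}(x)=Z_N+\bar\rho\Big(1-\tau\frac{g(x)}{g(X_{N-1})}\Big)u,\qquad\tau\in\{0,2\}.$$

As $a_{N-1}=0$, the final node is $Z_N+(1-\tau)\bar\rho u$. The gate $g$ vanishes near every blocked query. Choose $u_0,\dots,u_{R-1}$ as in Lemma 2(i), answering queries to the last map by the constant $Z_N+\bar\rho u$ in the simulated run. The true answers are then identical for both values of $\tau$.

For $\tau=0$, we may take $\ell_{N-1}=0$, which gives $\Phi^R(\rho)_N=0$. A sampler with any finite factor must therefore output $Z_N+\bar\rho u$. For $\tau=2$, the last map is still Lipschitz, and this output has error $2\bar\rho$, whereas $\Phi^R(\rho)_N\le\bar\rho$. □
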